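\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\numin}{\underline{\nu}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Comparison Proof of Convergence for RSOT]{A Short Comparison Proof of Convergence for Discretized Entropy-Regularized Semi-Discrete Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

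\begin{abstract}
Entropy-regularized semi-discrete optimal transport (RSOT) reduces to minimizing a dual functional of $N$ variables, one per target point. Khamlich, Romor and Rozza proved that the minimizers converge when the source measure is approximated by finite elements and quadrature. Their proof, like the standard argument for convex functionals, first upgrades pointwise convergence to locally uniform convergence, and takes uniqueness of the minimizer as an input. We give a simpler proof that needs neither. Each component of the dual gradient strictly decreases in all the other variables, so the signs of the gradient at $N$ test points confine every minimizer to a small neighborhood. Uniqueness and convergence both follow at once. The cost only has to be continuous. The same argument yields a rate of convergence for the minimizers and applies to finite element densities that change sign.
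\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Optimal transport (OT) compares two probability measures through the least cost of moving one onto the other. In its semi-discrete version the source has a density and the target consists of $N$ atoms. With an entropic penalty \cite{Cuturi}, the resulting problem (RSOT) is equivalent to minimizing a smooth dual functional on $\R^N$ \cite{Genevay}. This functional is an integral against the source, which must be approximated in any computation. Khamlich, Romor and Rozza \cite{KRR} do so with finite elements (FE) and Gaussian quadrature. Their Theorem~3.2 justifies the method: under mesh refinement the discrete functionals and their gradients converge pointwise, and the discrete minimizers converge to the exact one.

The proof in \cite[Appendix~A]{KRR} obtains pointwise convergence from interpolation and quadrature estimates. It then establishes equi-coercivity, deduces equi-continuity from convexity, applies the Arzel\`a--Ascoli theorem, and identifies the limit of a subsequence of minimizers. The shortest earlier route we know of has three ingredients: pointwise convergence of convex functions is locally uniform \cite[Theorem~10.8]{Rockafellar}; locally uniform closeness controls the minimizers \cite[Lemma~2]{HjortPollard}; and strict convexity modulo constants gives uniqueness. There is also a large literature on the stability of entropic potentials under changes of the marginals, see for instance \cite{NutzWiesel}. Quantitative results typically rest on contraction in Hilbert's projective metric \cite{DDD,Belomestny} or on strong convexity of the dual functional \cite{Pooladian,GonzalezMena}.

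This paper replaces these tools by one observation: raising the potential of a target point takes mass away from every other target point. The property is classical. It is known as off-diagonal antitonicity in Rheinboldt's theory of $M$-functions \cite{Rheinboldt}, and as gross substitutes in economics, where it is used to prove that demand systems are injective \cite{BGH}; see \cite[Section~4.2.3]{FahliGalichon} for its role in entropic OT. The closest work in spirit is that of L\'eger and Sylvestre \cite{LegerSylvestre}, who derive comparison principles for Kantorovich and entropic potentials from the same order structure. Comparing two solutions at an extremal index is a familiar device in matrix scaling \cite{Sinkhorn}, and deriving convergence of a scheme from monotonicity and consistency is the theme of Barles and Souganidis \cite{BarlesSouganidis}. We borrow these ideas, but use none of the theorems. Our contribution is to turn them into a finite sign test, which gives the following.

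\begin{enumerate}
\item \textbf{Convergence and Uniqueness:} Finitely many strict inequalities for the gradient locate every minimizer. Such inequalities are stable under pointwise convergence, so we need no uniform convergence, subsequences, strict convexity or Hessian bounds.
\item \textbf{Weaker Hypotheses:} Pointwise convergence follows from one identity on each cell, for a continuous cost and an integrable density.
\item \textbf{Error Bounds and Signed Masses:} The same test transfers the rate of convergence of the gradients to the minimizers. It also remains valid when the FE density is negative at some quadrature points.
\end{enumerate}

Section~\ref{sec:formulation} introduces the dual problem. Section~\ref{sec:discretization} describes the discretization and states the theorem, Section~\ref{sec:extensions} states the two extensions, and Section~\ref{sec:conclusion} concludes. The entire proof of the theorem is in Appendix~\ref{app:proof}. Appendices~\ref{app:rate} and~\ref{app:signed} concern only the extensions.

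\section{Dual Formulation of RSOT}
\label{sec:formulation}

Fix $\eps>0$, a bounded domain $\Omega\subset\R^d$, and a probability measure $\mu=\rho\dd x$ on $\Omega$. The target is $\nu=\sum_{j=1}^N\nu_j\delta_{y_j}$, where $\sum_j\nu_j=1$ and $\numin:=\min_j\nu_j>0$. The costs $c(\cdot,y_j)$ are continuous on $\Ob$, with values in $[0,\bar c]$. For $\bpsi\in\R^N$ put
\begin{equation}
\label{eq:integrands}
f(x|\bpsi)=\eps\log\sum_{j=1}^N\nu_je^{(\psi_j-c(x,y_j))/\eps},
\qquad
p_i(x|\bpsi)=\frac{\nu_ie^{(\psi_i-c(x,y_i))/\eps}}{\sum_{j=1}^N\nu_je^{(\psi_j-c(x,y_j))/\eps}}.
\end{equation}
Here $p_i=\partial f/\partial\psi_i\in(0,1]$ is the fraction of the mass at $x$ that is sent to $y_i$. For any probability measure $\sigma$ on $\Ob$, the dual functional with source $\sigma$ and its partial derivatives are
\begin{equation}
\label{eq:functional}
J^\sigma(\bpsi)=\int f(x|\bpsi)\dd\sigma(x)-\sum_{j=1}^N\nu_j\psi_j,
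\qquad
\partial_iJ^\sigma(\bpsi)=\int p_i(x|\bpsi)\dd\sigma(x)-\nu_i.
\end{equation}
The dual RSOT problem is to minimize $J_\eps:=J^\mu$ over $\R^N$.

Two properties can be read off from these formulas.
\begin{itemize}
\item[(T)] \emph{Translation invariance:} $J^\sigma(\bpsi+a\mathbf 1)=J^\sigma(\bpsi)$ for all $a\in\R$.
\item[(M)] \emph{Monotonicity:} for $i\ne j$, the function $\partial_iJ^\sigma$ is strictly decreasing in $\psi_j$.
\end{itemize}
The first holds because $\sigma$ and $\nu$ both have mass one. The second holds because $\psi_j$ occurs only in the denominator of $p_i$.

We write $\be_j$ for the coordinate vectors and $\osc\bu=\max_ju_j-\min_ju_j$. Inequalities between vectors are componentwise.

\begin{remark}[Normalization of the Potentials]
As in \cite{KRR}, we fix the additive constant by working in $V=\{\bpsi\in\R^N:\sum_j\nu_j\psi_j=0\}$. Every $\bu\in V$ satisfies $\min_ju_j\le0\le\max_ju_j$, and therefore
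\begin{equation}
\label{eq:norms}
\|\bu\|_2\le\sqrt N\,\|\bu\|_\infty\le\sqrt N\,\osc\bu .
\end{equation}
\end{remark}

\section{Finite Element Discretization and Convergence}
\label{sec:discretization}

\subsection{Discrete Source Measure}
Let $\calT_h$ be a mesh of $\Ob$ by finitely many non-overlapping closed cells $K$ of diameter at most $h$. The density is approximated by a function $\rho_h$ that is a polynomial of degree at most $k$ on each cell. Each cell carries a quadrature rule
\[
Q_K(v)=\sum_qv(x_q^K)\,w_q^K,\qquad x_q^K\in K,\quad w_q^K>0,
\]
of order $r\ge1$, that is, exact for polynomials of degree at most $2r-1$. The integers $k$ and $r$ are fixed. The discrete source and the discrete functional are
\begin{equation}
\label{eq:muh}
\mu_h=\sum_{K\in\calT_h}\sum_q\rho_h|_K(x_q^K)\,w_q^K\,\delta_{x_q^K},
\qquad
J_\eps^h:=J^{\mu_h}.
\end{equation}
This is the functional denoted by $J_\eps^{h,k,r}$ in \cite{KRR}.

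\subsection{Standing Assumptions}
We assume that
\begin{itemize}
\item[(A1)] $\|\rho-\rho_h\|_{L^1(\Omega)}\to0$ as $h\to0$;
\item[(A2)] the masses in \eqref{eq:muh} are nonnegative and sum to one;
\item[(A3)] $2r>k$.
\end{itemize}

\begin{remark}[Relation to the Original Hypotheses]
All three assumptions, and the boundedness of $\Omega$, are used in \cite[Appendix~A]{KRR}. There, (A1) comes from the FE estimate $\|\rho-\rho_h\|_{L^2}=O(h^{k+1})$ for $\rho\in H^{k+1}(\Omega)$. Assumption (A2) enters the proof of equi-coercivity, and (A3) makes the quadrature term $h^{2r-k}$ tend to zero. Unit mass is necessary: otherwise $a\mapsto J_\eps^h(\bpsi+a\mathbf1)$ is affine and nonconstant, and no minimizer exists. Nonnegativity and (A3) are removed in Proposition~\ref{prop:signed}. We do not need the hypothesis of \cite{KRR} that the integrands \eqref{eq:integrands} are of class $\mathcal C^{\max(k+1,2r-k)}$.
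\end{remark}

\subsection{Convergence of the Potentials}
The following statement contains \cite[Theorem~3.2]{KRR}, together with the existence and uniqueness that its formulation presupposes.

\begin{theorem}[Convergence of the discrete dual minimizers]
\label{thm:main}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item[(i)] The functionals $J_\eps$ and $J_\eps^h$ have minimizers, unique up to additive constants. Let $\bpsi_\eps$ and $\bpsi_\eps^h$ be the ones in $V$.
\item[(ii)] For every $\bpsi\in\R^N$, as $h\to0$,
\[
J_\eps^h(\bpsi)\to J_\eps(\bpsi),\qquad\nabla J_\eps^h(\bpsi)\to\nabla J_\eps(\bpsi).
\]
\item[(iii)] $\|\bpsi_\eps^h-\bpsi_\eps\|_2\to0$ as $h\to0$.
\end{enumerate}
Moreover, \textup{(i)} and the implication \textup{(ii)}$\Rightarrow$\textup{(iii)} hold for an arbitrary family of probability measures $\mu_h$ on $\Ob$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
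\end{proof}

The proof looks only at the $N$ test points $\bpsi_\eps+t\be_j$, for small $t>0$. At the $j$-th of them, every target other than $y_j$ receives too little mass. This remains true on a fine enough mesh, and by (M) it forces $\osc(\bpsi_\eps^h-\bpsi_\eps)<t$.

\section{Extensions of the Comparison Argument}
\label{sec:extensions}

\subsection{Error Bounds}
In \cite[Appendix~A]{KRR} a rate is given for the functional and its gradient. We recover it and show that the minimizers inherit it.

\begin{proposition}[Rate of convergence]
\label{prop:rate}
Under \textup{(A1)--(A3)}, for every $h$,
\begin{equation}
\label{eq:stability}
\|\bpsi_\eps^h-\bpsi_\eps\|_\infty\le\frac{\eps\,e^{2\bar c/\eps}}{\numin^2}\,\|\nabla J_\eps^h(\bpsi_\eps)\|_\infty .
\end{equation}
Suppose in addition that the cells are convex, that $\|\rho-\rho_h\|_{L^1}=O(h^{k+1})$, and that the integrands \eqref{eq:integrands} belong to $\mathcal C^{2r-k}(\Ob)$. Then the errors in Theorem~\ref{thm:main}\textup{(ii)} and \textup{(iii)} are $O(h^{k+1}+h^{2r-k})$.
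\end{proposition}

The derivation is in Appendix~\ref{app:rate}. Lipschitz bounds with a constant exponential in $1/\eps$ are known from the projective metric approach \cite{DDD,Belomestny}, and we make no claim that the constant in \eqref{eq:stability} is sharp.

\subsection{Signed Quadrature Masses}
An $L^2$-projection or a higher-order interpolant of a nonnegative density can take negative values. Then $\mu_h$ may be a signed measure, and convexity of $J_\eps^h$ no longer follows from that of $f$. We keep the definitions \eqref{eq:functional} and \eqref{eq:muh}. Appendix~\ref{app:signed} shows that (M) still holds on fine meshes, with the following consequence.

\begin{proposition}[Convergence without positivity]
\label{prop:signed}
Let the cells be affine images of a fixed reference cell, for example simplices. Assume only \textup{(A1)} and $\mu_h(\Ob)=1$. Then Theorem~\ref{thm:main}\textup{(i)} holds for all sufficiently small $h$, and \textup{(ii)} and \textup{(iii)} hold.
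\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The uniqueness of the RSOT potentials and their convergence under FE discretization both follow from translation invariance and the monotonicity of the transported masses. The particular form of the Gibbs kernel matters only for checking these two properties, for existence, and for the explicit constants. All our statements concern a fixed $\eps$. Estimates suited to letting $h$ and $\eps$ tend to zero together would need information on the geometry of the cost, which the argument does not use.

\appendix

\section{Proof of the Convergence Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ be any probability measure on $\Ob$.

\medskip\noindent\emph{Step 1: existence.}
By (T), it suffices to minimize $J^\sigma$ on the closed set $\{\max_j\psi_j=0\}$. There $\eps\log\numin-\bar c\le f\le0$, so the continuous function $J^\sigma$ differs from $\sum_j\nu_j|\psi_j|$ by a bounded amount and attains its minimum. At any minimizer over $\R^N$ the gradient vanishes.

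\medskip\noindent\emph{Step 2: the sign test.}
Suppose that $\bxi\in\R^N$ and $t>0$ satisfy
\begin{equation}
\label{eq:test}
\partial_iJ^\sigma(\bxi+t\be_j)<0\qquad\text{for all }i\ne j.
\end{equation}
We claim that every minimizer $\bpsi$ of $J^\sigma$ has $\osc(\bpsi-\bxi)<t$.

Using (T), add a constant to $\bpsi$ so that $\bpsi\ge\bxi$ and $\psi_i=\xi_i$ for some $i$. If the claim fails, then $\psi_j\ge\xi_j+t$ for some $j\ne i$. Thus $\bpsi\ge\bxi+t\be_j$, with equality in coordinate $i$, and (M) gives the contradiction
\[
0=\partial_iJ^\sigma(\bpsi)\le\partial_iJ^\sigma(\bxi+t\be_j)<0.
\]

\medskip\noindent\emph{Step 3: uniqueness and convergence.}
If $\bxi$ minimizes $J^\sigma$, then $\nabla J^\sigma(\bxi)=0$, so by (M) the test \eqref{eq:test} holds for every $t>0$. Any other minimizer $\bpsi$ therefore has $\osc(\bpsi-\bxi)=0$. This proves (i).

In particular, for fixed $t>0$, the test holds with $\sigma=\mu$ and $\bxi=\bpsi_\eps$. It consists of finitely many strict inequalities. Given (ii), it therefore holds with $\sigma=\mu_h$ and the same $\bxi$ for all small $h$. For those $h$, Step~2 and \eqref{eq:norms} give $\|\bpsi_\eps^h-\bpsi_\eps\|_2<\sqrt N\,t$. Hence (ii) implies (iii).

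\medskip\noindent\emph{Step 4: pointwise convergence.}
Let $F\in\mathcal C(\Ob)$, let $T_K$ be the value of $F$ at some point of $K$, and put $\omega=\max_K\sup_K|F-T_K|$. By (A3), $Q_K$ integrates $T_K\rho_h$ exactly, so
\[
Q_K(F\rho_h)-\int_KF\rho\dd x
=Q_K\big((F-T_K)\rho_h\big)-\int_K(F-T_K)\rho\dd x+\int_KT_K(\rho_h-\rho)\dd x .
\]
Summing over the cells and using (A2),
\begin{equation}
\label{eq:consistency}
\Big|\int F\dd\mu_h-\int F\dd\mu\Big|\le2\omega+\big(\|F\|_\infty+\omega\big)\|\rho-\rho_h\|_{L^1}.
\end{equation}
This tends to zero by the uniform continuity of $F$ and (A1). Taking $F=f(\cdot|\bpsi)$ and $F=p_i(\cdot|\bpsi)$ gives (ii).
\end{proof}

\begin{remark}[Values Instead of Gradients]
Step~3 uses only the convergence of the gradients. As in \cite{KRR}, the convergence of the values alone also suffices. Indeed, if $\partial_iJ_\eps(\bzeta)<0$, then $J_\eps(\bzeta+s\be_i)<J_\eps(\bzeta)$ for some $s>0$, and the same inequality holds for $J_\eps^h$ when $h$ is small. Since $p_i$, and hence $\partial_iJ_\eps^h$, is nondecreasing in $\psi_i$, this forces $\partial_iJ_\eps^h(\bzeta)<0$.
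\end{remark}

\section{Derivation of the Error Bounds}
\label{app:rate}

Changing $x$ multiplies the numerator and the denominator of $p_j$ by factors in $[e^{-\bar c/\eps},e^{\bar c/\eps}]$. With $R=e^{2\bar c/\eps}$, we thus have
\begin{equation}
\label{eq:harnack}
p_j(x'|\bpsi)\le R\,p_j(x|\bpsi)\qquad\text{for all }x,x'\in\Ob,\ \bpsi\in\R^N.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Take $\bpsi=\bpsi_\eps$ in \eqref{eq:harnack} and integrate in $x'$ against $\mu$. Since $\nabla J_\eps(\bpsi_\eps)=0$, we get $p_j(x|\bpsi_\eps)\ge\kappa:=\numin/R$. For $i\ne j$ and $t>0$ it follows that
\[
p_i(x|\bpsi_\eps+t\be_j)=\frac{p_i(x|\bpsi_\eps)}{1+(e^{t/\eps}-1)\,p_j(x|\bpsi_\eps)}\le\frac{p_i(x|\bpsi_\eps)}{1+\kappa t/\eps}.
\]
Put $\eta=\|\nabla J_\eps^h(\bpsi_\eps)\|_\infty$ and integrate against $\mu_h$:
\[
\partial_iJ_\eps^h(\bpsi_\eps+t\be_j)\le\frac{\nu_i+\eta}{1+\kappa t/\eps}-\nu_i .
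\]
The right-hand side is negative whenever $t>\eps\eta/(\kappa\numin)$. The sign test and \eqref{eq:norms} now give \eqref{eq:stability}.

For the rates, note that the proof of \eqref{eq:consistency} is valid for any polynomials $T_K$ of degree at most $2r-k-1$, because $T_K\rho_h$ then has degree at most $2r-1$. If $F\in\mathcal C^{2r-k}(\Ob)$ and the cells are convex, the Taylor polynomials of that degree give $\omega=O(h^{2r-k})$. This proves the rate in (ii). In particular $\eta=\|\nabla J_\eps^h(\bpsi_\eps)-\nabla J_\eps(\bpsi_\eps)\|_\infty=O(h^{k+1}+h^{2r-k})$, and \eqref{eq:stability} gives the rate in (iii).
\end{proof}

\section{Proof of Convergence for Signed Quadrature Masses}
\label{app:signed}

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
Let $\bar\rho_h$ equal $\mu(K)/|K|$ on each cell $K$, and define $\bar\mu_h$ by \eqref{eq:muh} with $\bar\rho_h$ in place of $\rho_h$. Its masses are nonnegative, and they sum to one because $\sum_qw_q^K=|K|$. Cellwise averaging does not increase the $L^1$ norm and converges to the identity on the dense subspace $\mathcal C(\Ob)$, so $\bar\rho_h\to\rho$ in $L^1$. Step~4 of Appendix~\ref{app:proof}, with $k=0$, shows that $\int F\dd\bar\mu_h\to\int F\dd\mu$ for every $F\in\mathcal C(\Ob)$.

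By equivalence of norms on the reference cell and an affine change of variables, polynomials $v$ of degree at most $k$ satisfy $|K|\,\|v\|_{L^\infty(K)}\le C\|v\|_{L^1(K)}$, with $C$ independent of $K$ and $h$. The total variation of $\mu_h-\bar\mu_h$ is therefore at most
\[
\sum_{K\in\calT_h}|K|\,\|\rho_h-\bar\rho_h\|_{L^\infty(K)}\le C\|\rho_h-\bar\rho_h\|_{L^1}\longrightarrow0 .
\]
This proves (ii). Since $\bar\mu_h\ge0$, it also shows that the mass $n_h$ of the negative part of $\mu_h$ tends to zero.

Fix $\bpsi$ and $i\ne j$, and let $b=\min_{x\in\Ob}p_i(x|\bpsi)p_j(x|\bpsi)>0$. By \eqref{eq:harnack}, $b\le p_ip_j\le R^2b$ on $\Ob$. The positive part of $\mu_h$ has mass $1+n_h\ge1$, so
\[
-\eps\,\partial_j\partial_iJ_\eps^h(\bpsi)=\int p_ip_j\dd\mu_h\ge b\,(1-R^2n_h).
\]
Hence (M) holds for $\sigma=\mu_h$, on all of $\R^N$, as soon as $n_h<R^{-2}$. Property (T) holds because $\mu_h(\Ob)=1$. Steps~1--3 of Appendix~\ref{app:proof} require of $\sigma$ only (T), (M) and finite total variation, so they apply unchanged.
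\end{proof}

\end{document}
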